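# Polynomial penalties of least degree for encrypted optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex polynomial added to a cost function can force all unconstrained minimizers into the feasible set while changing the optimal value by at most $\varepsilon$. Such a penalty was recently proposed for encrypted optimization over one ellipsoid, with degree $1/\varepsilon$. We ask how the least possible degree depends on the feasible set. For an ellipsoid it is asymptotically $3.40\ldots/\sqrt\varepsilon$. For $M$ quadratic constraints with a fixed feasibility margin, the worst case has order $\log(2M)/\sqrt\varepsilon$. For symmetric convex bodies, the answer changes between dimensions two and three. In the plane, the order is $1/\sqrt\varepsilon$. In dimension $n\ge3$, the worst case has order $n\log(1/\varepsilon)/\sqrt\varepsilon$, up to a factor $(\log\log(1/\varepsilon))^2$. The new penalties also admit gradient descent with feasible iterates.

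## I. Introduction

Homomorphic encryption evaluates polynomials, and their degree governs the multiplicative depth that the cryptosystem must support. Logarithmic barriers and exact projections are therefore unavailable. Schlor, Iannelli, Kim, Shim and Allgöwer [1] observed that a polynomial can take the place of a barrier. For an ellipsoid $\{g\le1\}$ and a sufficiently large weight $m$, the minimizer of $f+mg^N/N$ is feasible for every $N$, and its error is at most $m/N$.

For classical barriers, a basic theorem states that every convex body in $\mathbb R^n$ has a self-concordant barrier with parameter $O(n)$ [2]. We study the corresponding question for the penalties of [1]: which feasible sets have one, and what degree does it need?

### A. Related work

Findeisen et al. [3] use the penalty of [1] as a safety layer and prove error bounds for projection onto one ellipsoid. Suh et al. [4] treat constraints under encryption through Chebyshev approximations of the constraint violation. We know of no earlier lower bound on the degree of a penalty with feasible minimizers.

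Approximation of convex bodies by level sets of convex polynomials goes back to Hammer [5], and Kroó [6] obtained rates of order $1/k$ in degree $k$. Closest to our upper bounds is the work of Barvinok [7], who uses Chebyshev polynomials of degree $O(n\log(1/\varepsilon)/\sqrt\varepsilon)$ to approximate convex bodies by polytopes. We use the same growth mechanism in a convex form.

Related lower bounds concern other objects. They cover homogeneous approximation of the cross-polytope within a constant factor [8], smoothing of a maximum of $M$ numbers [9], and sum-of-squares certificates [10]. Our proofs borrow moment matching from the theory of approximate degree (see [11]) and the inscribed ellipse method from [12].

### B. Contribution

With $L=\ln(1/\varepsilon)$, we prove the following bounds. All implied constants are independent of the dimension.

| Feasible set | Sufficient degree | Necessary in the worst case |
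|---|---|---|
| One ellipsoid | $(3.40\ldots+o(1))/\sqrt\varepsilon$ | the same |
| $M$ quadratic constraints, fixed margin | $O(\log(2M)/\sqrt\varepsilon)$ | the same order |
| Symmetric body in $\mathbb R^2$ | $O(1/\sqrt\varepsilon)$ | the same order |
| Symmetric body in $\mathbb R^n$, $n\ge3$ | $O(nL/\sqrt\varepsilon)$ | $\Omega\big(nL/((\ln L)^2\sqrt\varepsilon)\big)$ |

The main result is the last lower bound. It holds for one fixed body in each dimension and all sufficiently small $\varepsilon$. We do not close the remaining gap of $(\ln L)^2$, and the constants in that bound are far from practical values.

### C. Notation

The Euclidean norm is $|\cdot|$, and $e_1$ is the first unit vector. A convex body $\mathcal C$ is a compact convex set with $0$ in its interior. Its boundary is $\partial\mathcal C$ and its polar is $\mathcal C^\circ$. It is symmetric if $\mathcal C=-\mathcal C$, and then $\|\cdot\|_{\mathcal C}$ is the norm with unit ball $\mathcal C$. Throughout, $0<\varepsilon<1$.

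## II. Problem setup and main idea

### A. Problem setup

Consider the problem $f^\star=\min_{x\in\mathcal C}f(x)$, where $f:\mathbb R^n\to\mathbb R$ is convex. We call $f$ *normalized* if $f(0)-f^\star\le1$.

**Definition 1.** A polynomial $p$ that is nonnegative and convex on $\mathbb R^n$ is an *$\varepsilon$-penalty* for $\mathcal C$ if, for every normalized convex quadratic $f$, the auxiliary cost $J=f+p$ has two properties:

1. $J$ attains its minimum over $\mathbb R^n$, and all its minimizers lie in $\mathcal C$.
2. $\min J\le f^\star+\varepsilon$.

The least degree of an $\varepsilon$-penalty is denoted by $D(\mathcal C,\varepsilon)$.

Every minimizer of $J$ is thus feasible and $\varepsilon$-optimal. For a general cost, one uses $f+mp$ with any $m>0$ satisfying $m\ge f(0)-f^\star$, and the error is at most $m\varepsilon$. As in [1], only the weight depends on the cost. Our constructions work for all convex costs, while the lower bounds need only quadratic ones.

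### B. Main idea

Up to scaling, a penalty is a convex polynomial that is small on $\mathcal C$ and rises by a constant within a boundary layer of width $O(\varepsilon)$. Near the end of an interval, degree $\varepsilon^{-1/2}$ suffices for this. Raising such a polynomial to the power $\log M$ makes it small enough to be summed over $M$ constraints. In the plane, few supporting lines are relevant at any one point, so a fixed power suffices.

For the main lower bound, we take a cone whose cross-section has corners at all scales. We follow a level surface of the penalty and record how far it lies outside the cone. A polynomial of low degree must round off each corner, so moving sideways from a corner increases this distance. By convexity, moving away from the apex along a ray hardly decreases it. Farther out, a finer corner becomes visible and the argument repeats. The gains eventually exceed the width of the boundary layer. The normal, the ray and the sideways move use three independent directions, which is why the argument starts in dimension three.

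## III. Penalties of low degree

### A. Design of the penalties

**Requirement 1.** The polynomial $P$ is nonnegative and convex, $P\le1/2$ on $(1-\varepsilon/2)\mathcal C$, and $P\ge1$ on $\partial\mathcal C$.

**Lemma 1.** *A nonnegative convex polynomial $p$ with $\langle\nabla p(x),x\rangle\ge1$ on $\partial\mathcal C$ has property 1 of Definition 1. If $P$ satisfies Requirement 1, then $\varepsilon P$ is an $\varepsilon$-penalty.*

*Proof.* Let $x\in\partial\mathcal C$ and $t>1$. The polynomial $t\mapsto p(tx)$ is convex, nonnegative and nonconstant, hence strictly convex. So $p(tx)-p(x)>t-1$. Also,
$$f(tx)-f(x)\ge(t-1)(f(x)-f(0))\ge-(t-1).$$
Thus $J(tx)>J(x)$, which gives property 1.

Under Requirement 1, convexity gives $\langle\nabla P(x),x\rangle\ge1/\varepsilon$ on $\partial\mathcal C$. For a constrained minimizer $x^\star$, we have $J((1-\varepsilon/2)x^\star)\le f^\star+\varepsilon/2+\varepsilon/2$. ∎

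The following polynomial replaces the monomial used in [1].

**Lemma 2.** *For $0<\delta\le1$, there is an even convex polynomial $\varphi_\delta\ge0$ of degree at most $34/\sqrt\delta$ such that $\varphi_\delta(1)=1$ and*
$$\varphi_\delta(t)\le\frac{\delta t^2}{1-|t|}\qquad(|t|<1).$$

*Proof.* Let $N=\lceil\sqrt{28/\delta}\rceil$, and define the polynomial $u$ of degree $N-1$ by $u(\cos\vartheta)=\sin(N\vartheta)/(N\sin\vartheta)$. Then $|u|\le1=u(1)$ on $[-1,1]$. For $0\le s<1$, the definition gives $u(s)^2\le1/(N^2(1-s))$, and Markov's inequality gives $u(s)\ge1-N^2(1-s)$.

The polynomial $I(t)=\int_0^t(t-s)u(s)^6\,ds$ is even, convex and nonnegative, and has degree $6N-4$. For $0\le t<1$, the two bounds give
$$I(1)\ge N^{-4}\int_0^1r(1-r)^6dr=\frac{1}{56N^4},\qquad I(t)\le\frac{t^2}{2N^6(1-t)}.$$
Take $\varphi_\delta=I/I(1)$. ∎

### B. Analysis of the degree

**Theorem 1.** *Let $\mathcal C\subset\mathbb R^n$ be a convex body.*

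1. *If $\mathcal C=\{x:|B_ix-v_i|\le1,\ i=1,\dots,M\}$ with $|v_i|\le1-\sigma$ for a margin $\sigma>0$, then $D(\mathcal C,\varepsilon)\le68\lceil\log_22M\rceil/\sqrt{\sigma\varepsilon}$.*
2. *If $\mathcal C$ is symmetric, then $D(\mathcal C,\varepsilon)=O(n\ln(2/\varepsilon)/\sqrt\varepsilon)$.*
3. *If $\mathcal C$ is symmetric and $n=2$, then $D(\mathcal C,\varepsilon)\le334/\sqrt\varepsilon$.*

*Proof.* In each case we verify Requirement 1. Put $\delta=\varepsilon/4$.

For Part 1, let $r=\lceil\log_22M\rceil$ and
$$P(x)=\sum_{i=1}^M\varphi_{\sigma\delta}(|B_ix-v_i|)^r.$$
Since $\varphi_{\sigma\delta}$ is even, convex and nonnegative, $P$ is a convex polynomial. On $\partial\mathcal C$, some term equals $1$. On $(1-2\delta)\mathcal C$, we have $|B_ix-v_i|\le1-2\sigma\delta$, so $P\le M2^{-r}\le1/2$.

For Parts 2 and 3, let $U\subset\partial\mathcal C^\circ$ be a smallest set with $\operatorname{conv}U\supseteq(1-\delta)\mathcal C^\circ$. Any $\delta$-net of $\partial\mathcal C^\circ$ in the norm $\|\cdot\|_{\mathcal C^\circ}$ has this property, so the usual volume bound gives $|U|\le(1+2/\delta)^n$. Write $t_u(x)=|\langle u,x\rangle|/(1-\delta)$. On $\partial\mathcal C$, some $t_u$ is at least $1$. On $(1-2\delta)\mathcal C$, every $t_u$ is at most $1-\delta$. Hence $P=\sum_u\varphi_{\delta/2}(t_u)^r$ with $r=\lceil\log_22|U|\rceil$ proves Part 2.

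For Part 3, take $P=\sum_u\varphi_{\delta/6}(t_u)^2$. By Lemma 4 in Appendix B, each interval $((1-\delta)^{j+1},(1-\delta)^j]$ with $j\geq1$ contains $t_u(x)$ for at most eight $u$. On that interval, $t/(1-t)\le1/(j\delta)$. So on $(1-2\delta)\mathcal C$,
$$P\le8\sum_{j\ge1}(6j)^{-2}<1/2.\qquad∎$$

### C. Gradient descent

Feasibility of all iterates, shown in [1] for one ellipsoid, extends to these penalties.

**Proposition 1.** *Let $P$ satisfy Requirement 1 and let $f$ be a convex quadratic. Suppose that $|x|\le R$ and $|\nabla f|\le\Gamma$ on $\mathcal C$, with $\Gamma>0$. Put $m=3R\Gamma$ and $J=f+m\varepsilon P$, and let $\nabla^2J\preceq\Lambda I$ on $\{P\le1\}$. Then gradient descent on $J$ from $x_0=0$ with step size $\gamma=\min\{1/\Lambda,\varepsilon R/\Gamma\}$ stays in $\mathcal C$, and*
$$f(x_i)\le f^\star+m\varepsilon+\frac{R^2}{2\gamma i}.$$

*Proof.* The convex set $\{P<1\}$ contains $0$ and lies in $\mathcal C$. Suppose that $P(x)<1$ and that $t\in(0,\gamma]$ is the first value with $P(x-t\nabla J(x))=1$. For $p=m\varepsilon P$, the descent lemma gives
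$$p(x-t\nabla J(x))\le p(x)+\tfrac t2\big(|\nabla f(x)|^2-|\nabla p(x)|^2\big).$$
So $P$ increases by at most $1/6$, which forces $P(x)>3/4$. Convexity along the ray through $x$ then gives $|\nabla p(x)|\ge m/(2R)>\Gamma$. Hence $P$ decreases, a contradiction.

All steps therefore stay where the Hessian bound holds. The standard estimate $J(x_i)-\min J\le R^2/(2\gamma i)$ and Lemma 1, applied to $f/m$, finish the proof. ∎

## IV. Lower bounds on the degree

We first show that a penalty must have essentially the shape described in Requirement 1.

**Lemma 3.** *Let $p$ be an $\varepsilon$-penalty for a symmetric body $\mathcal C$. For $x\in\partial\mathcal C$, the polynomial $\psi(t)=p(tx)$ satisfies*
$$\psi'(1)\ge1,\qquad\min_{|t|\le1}\big(\psi(t)+1-t\big)\le\varepsilon.\tag{1}$$
*If $\varepsilon\le1/16$ and $\eta=8\varepsilon$, then $P(x)=p((1-2\varepsilon)x)/\varepsilon$ satisfies*
$$P\le1\ \text{ on }(1+\varepsilon)\mathcal C,\qquad P(x)\ge5\ \text{ if }\|x\|_{\mathcal C}\ge1+\eta.\tag{2}$$

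*Proof.* For a linear form $\ell$ with $|\ell(x)|<1$, consider the convex quadratic $f_R=-\ell+R\operatorname{dist}(\cdot,\mathbb Rx)^2$. As $R\to\infty$, compactness gives $f_R^\star\to-|\ell(x)|$. So $f_R$ is normalized for large $R$.

If $|\psi'(t)|<1$, choose $\ell=\langle\nabla p(tx),\cdot\rangle$. Then $tx$ minimizes $f_R+p$, so $|t|\le1$. The nondecreasing function $\psi'$ has a zero because $\psi$ is a nonnegative polynomial. It follows that $\psi'(1)\ge1$.

Next choose $\ell(x)=a\in(0,1)$. The minimizers of $f_R+p$ lie in $\mathcal C$ and have value at most $\varepsilon-a$. A limit point as $R\to\infty$ has the form $tx$, with $|t|\le1$ and $\psi(t)-at\le\varepsilon-a$. Letting $a\to1$ proves (1).

By (1), $\psi(t)\le\varepsilon$ for some $t\ge1-\varepsilon$. The same holds for $-x$, so convexity gives $p\le\varepsilon$ on $(1-\varepsilon)\mathcal C$. Also $\psi(t)\ge t-1$ for $t\ge1$. Since $(1-2\varepsilon)(1+\varepsilon)\le1-\varepsilon$ and $(1-2\varepsilon)(1+8\varepsilon)\ge1+5\varepsilon$, we obtain (2). ∎

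### A. Many constraints

**Theorem 2.** *For every $d\ge1$, there is a polytope $\mathcal C\subset\mathbb R^{d+1}$, given by at most $2^{d+1}$ constraints $|\langle a_i,x\rangle|\le1$, such that*
$$D(\mathcal C,\varepsilon)\ge\frac{d}{5000\sqrt\varepsilon}\qquad\text{for all }\varepsilon\le1/288.$$

*Proof.* Take $S$, $S'$ and $q\ge d/100$ from Lemma 5 in Appendix B, and set
$$\mathcal C=\{(s,y):\ |s+\langle w,y\rangle|\le1\ \ \forall w\in S,\ \ |y_i|\le1\ \ \forall i\}.$$
Let $P$ of degree $k$ be as in (2). For $|\xi|\le1$, put $v_\xi=6\eta(-1/2,\xi)$. Lemma 6 with $\nu=9\eta$ gives $|P(e_1+zv_\xi)|\le e^{15k\sqrt\eta}$ for complex $|z|\le1$. By Cauchy's estimate, the Taylor polynomial of order $q$ in $z$ has error at most $\frac123^{-q}e^{15k\sqrt\eta}$ at $z=1/3$.

This Taylor polynomial has degree at most $q$ in $\xi$, so its means over $S$ and $S'$ agree. However, by (2), $P(e_1+v_\xi/3)$ is at least $5$ for $\xi\in S$ and at most $1$ for $\xi\in S'$. Thus $4\le3^{-q}e^{15k\sqrt\eta}$, and $k\ge q/(15\sqrt{8\varepsilon})$. ∎

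Taking $d=\lfloor\log_2M\rfloor-1$ shows that Part 1 of Theorem 1 has the optimal order for $M\ge4$ and fixed $\sigma$. Smaller $M$ and the planar case are covered by Proposition 2.

### B. Three or more dimensions

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $n\ge3$, some symmetric convex body $\mathcal C\subset\mathbb R^n$ satisfies*
$$D(\mathcal C,\varepsilon)\ge\frac{c\,n\ln(1/\varepsilon)}{(\ln\ln(1/\varepsilon))^2\sqrt\varepsilon}\qquad\text{for all }\varepsilon\le\varepsilon_0.$$

*Proof.* See Appendix A. ∎

### C. Encrypted implementation

Suppose that the constraints are public and count only products of ciphertexts. The gradient of a penalty of degree $k$ then has multiplicative depth $\log_2k+O(1)$. By Theorems 1 and 2, the best worst-case depth of one gradient evaluation, for $M$ constraints with fixed margin, is
$$\tfrac12\log_2(1/\varepsilon)+\log_2\log_22M+O(1).$$
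For one ellipsoid, this is asymptotically half the depth needed by the monomial penalty. This statement concerns one step and does not bound the number of steps.

## V. Example: $\min(a,b)$

In [1], the smaller of two numbers is found by minimizing $x$ over the interval between them. After centering, this interval is an ellipsoid. With weight $m\ge|a-b|/2$, an $\varepsilon$-penalty gives a point between $a$ and $b$ within $m\varepsilon$ of the minimum. For ellipsoids we can determine the sharp constant. The quadrature argument goes back to Chebyshev (see [13, Ch. VII]).

**Proposition 2.** *Let $\mathcal C$ be a centered ellipsoid in any dimension, and let $N\ge1$. Let $\varepsilon_{2N}$ be the infimum of all $\varepsilon$ with $D(\mathcal C,\varepsilon)\le2N$. If $\chi$ is the largest zero of the Legendre polynomial $\mathcal L$ of degree $N+1$, then*
$$1-\chi\le\varepsilon_{2N}\le(1-\chi)\Big(1+\frac3{2N+3}\Big).$$

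*Proof.* Let $\phi$ be an even convex polynomial of degree at most $2N$ with $\phi'(1)=1$. Then $\phi''/2$ is a probability density on $[-1,1]$, and $\phi(1)-\phi(0)=1-\mathbb E|t|$. Gauss–Legendre quadrature with $N+1$ nodes is exact up to degree $2N+1$ and has positive weights, so $\mathbb Et^2\le\chi^2$. Hence $\phi(1)-\phi(0)\ge1-\chi$.

For the lower bound, take $\psi$ from Lemma 3. Applying (1) to $\pm x$ gives points $t_\pm\in[-1,1]$ with $\psi'(t_\pm)=\pm1$ and $\psi(t_\pm)+1\mp t_\pm\le\varepsilon$. Write $t_\pm=\bar t\pm\rho$ with $0<\rho\le1$, and put
$$\phi(t)=\frac{\psi(\bar t+\rho t)+\psi(\bar t-\rho t)}{2\rho}\ge0.$$
Averaging the two inequalities gives $\varepsilon\ge\rho\phi(1)+1-\rho\ge1-\chi$.

For the upper bound, take $\phi(0)=0$ and $\phi''$ proportional to $(\mathcal L(t)/(t^2-\chi^2))^2$. This function vanishes at all nodes except $\pm\chi$, whose weights are $2/((1-\chi^2)\mathcal L'(\chi)^2)$. Together with $\int_{-1}^1\mathcal L^2=2/(2N+3)$, this gives
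$$\mathbb Et^2=\chi^2,\qquad\mathbb E(t^2-\chi^2)^2=\frac{2\chi^2(1-\chi^2)}{2N+3}.$$
Since $\chi\ge1/\sqrt3$,
$$\chi-\mathbb E|t|=\frac{\mathbb E(|t|-\chi)^2}{2\chi}\le\frac{\mathbb E(t^2-\chi^2)^2}{2\chi^3}\le\frac{3(1-\chi)}{2N+3}.$$
The convex polynomial $p(x)=\phi(\|x\|_{\mathcal C})$ has radial derivative $1$ on $\partial\mathcal C$ and is at most $\phi(1)$ on $\mathcal C$. By Lemma 1, it is a $\phi(1)$-penalty. ∎

Let $j_0=2.4048\ldots$ be the first positive zero of the Bessel function of order zero. Since $1-\chi\sim j_0^2/(2N^2)$ [13, Ch. VIII], we obtain $D(\mathcal C,\varepsilon)\sim\sqrt2\,j_0/\sqrt\varepsilon$. For a monomial $\psi(t)=at^{2N}$, (1) forces $\varepsilon\ge1/(2N)$. At $\varepsilon=10^{-4}$, the required degree thus drops from $10{,}000$ to about $340$.

## VI. Summary and Outlook

Polynomial penalties with feasible minimizers exist for intersections of ellipsoids and for all symmetric convex bodies. We determined their least degree asymptotically for one ellipsoid, and its worst-case order for $M$ constraints and in the plane. From dimension three on, a nearly logarithmic extra factor is unavoidable.

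It remains open which of the two bounds for $n\ge3$ is closer to the truth. Our proof of Theorem 3 uses convexity outside $\mathcal C$ and accuracy of the auxiliary optimal value. It would be useful to know how much degree can be saved by giving up either one.

## Appendix

### A. Proof of Theorem 3

**Step 1: The body.** Let $d=n-2$, write $x=(s,h,y)\in\mathbb R\times\mathbb R\times\mathbb R^d$, and take $S,S',q$ from Lemma 5. For $j\ge0$, put
$$\alpha=10^{-3},\qquad K=10^5,\qquad\beta_j=\frac1{j+K},\qquad b_j=\prod_{i<j}\beta_i.$$
For a sequence $\omega=(w_0,w_1,\dots)$ in $S$, define
$$\theta_j^\omega=\sum_{i<j}b_{i+1}w_i,\qquad\ell_j^\omega(h,y)=\sum_{i<j}\alpha^i\langle w_i,y-h\theta_i^\omega\rangle,\qquad\ell^\omega=\ell^\omega_\infty.$$
The body is
$$\mathcal C=\{x:\ |s+\ell^\omega(h,y)|\le1\ \ \forall\omega,\ \ |h|\le1,\ \ |y_i|\le1\ \ \forall i\}.$$
We work in the region $\mathcal R=\{s\ge1/2,\ 0\le h\le0.1,\ |y|\le0.1\}$. There $|\ell_j^\omega|\le1/4$, so $\|x\|_{\mathcal C}=1+V(x)$ with
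$$V(x)=s-1+\max_\omega\ell^\omega(h,y).$$
For $i<l\le\infty$, we have $|\theta_l^\omega-\theta_i^\omega|\le b_i\beta_i/(1-\alpha)$. If $h\geq0$ and $y=h(\theta_i^\omega+b_i\zeta)$, summing a geometric series therefore gives
$$\big|(\ell_l^\omega-\ell_i^\omega)(h,y)-h\alpha^ib_i\langle w_i,\zeta\rangle\big|\le2\alpha\cdot h\alpha^ib_i(|\zeta|+\beta_i).\tag{3}$$

Let $N=\lfloor L/(4\ln L)\rfloor$, and choose $\varepsilon_0$ so that $N\ge K$. Then $\varepsilon\le N^{-4N}$. Given an $\varepsilon$-penalty of degree $k$, take $P$ and $\eta=8\varepsilon$ from (2), and set
$$\Delta=\frac\eta\alpha,\qquad h_j=\frac{\Delta}{\alpha^jb_j},\qquad A=2Kk\sqrt\varepsilon.$$
The heights $h_j$ increase geometrically, and $h_{2N}\le8000\varepsilon(3000N)^{2N}\le0.1$. We assume
$$AK\ln N\le qN\tag{4}$$
and derive a contradiction. Since $q\ge n/300$, this proves the theorem.

**Step 2: Averaging.** Put $\lambda=3k/\sqrt\varepsilon$ and
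$$\bar P(x)=\int_0^\infty\lambda e^{-\lambda r}P(x+re_1)\,dr.$$
This is a nonnegative convex polynomial of degree at most $k$. For $x\in\mathcal C$, we have $P(x+re_1)\le e^{\lambda r/2}$. For $r\le\varepsilon$, this follows from (2). For $r\ge\varepsilon$, inequality (12) on the line through $0$ and $x+re_1$ gives the bound $e^{k\sqrt{2r}}\le e^{\lambda r/2}$. Hence $\bar P\le2$ on $\mathcal C$. By (2), $\bar P\ge5$ at the points of $\mathcal R$ with $V\ge\eta$.

Let a prime denote $\partial/\partial s$. Then $\bar P'=\lambda(\bar P-P)$. On $\mathcal R$ we have $P'\ge-1$, by convexity and because $(-1/2,h,y)\in\mathcal C$. Along a vertical half-line in $\mathcal R$, the function $\bar P$ increases strictly once it exceeds $2$, and it rises from $2$ to $3$ within length $\eta$. So at the points of $\mathcal R$ where $\bar P\ge3$,
$$1/\eta\le\bar P'\le\lambda\bar P,\qquad\bar P''=\lambda(\bar P'-P')\le2\lambda\bar P'.\tag{5}$$

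For $0\le h\le0.1$ and $|\theta|\le1$, exactly one point $(s,h,h\theta)\in\mathcal R$ has $\bar P=4$. Let $\Phi(h,\theta)\in(0,\eta)$ be the value of $V$ there. The set $\{\bar P\le4\}$ is convex, and $\max_\omega\ell^\omega(h,h\theta)$ is linear in $h\ge0$. Thus $\Phi$ is concave in $h$. Since $\Phi(0.1,\theta)>0$,
$$\Phi(h',\theta)\ge\Phi(h,\theta)-10\eta h'\qquad(0\le h\le h'\le0.1).\tag{6}$$

**Step 3: Local coordinates.** Fix $j$ with $N\le j<2N$, and fix the first $j$ entries of $\omega$. Write $\beta=\beta_j$ and $\theta_i=\theta_i^\omega$. Define the affine map
$$X(t,\zeta)=\big(1+\Delta t-\ell_j^\omega(h_j,y),\ h_j,\ y\big),\qquad y=h_j(\theta_j+b_j\zeta).$$
It sends the window $\{t\ge-1,\ |\zeta|\le0.1\}$ into $\mathcal R$. For each sequence $\omega'$, we can write $s+\ell^{\omega'}=1+\Delta(t+E(\zeta))$ with $E$ affine. There are two cases.

*(a) The sequences agree in their first $j$ entries.* Then $|\nabla E|\le1/(1-\alpha)$, and (3) gives $|E(\zeta)-\langle w_j',\zeta\rangle|\le2\alpha(|\zeta|+\beta)$.

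*(b) They first differ at $i=j-m$, with $m\ge1$.* Then $|\nabla E|\le2\alpha^{-m}/(1-\alpha)$. In the window, $y=h_j(\theta_i+b_i\zeta')$ with $|\zeta'-\beta_iw_i|\le\beta_i/8$. Since $\langle w_i',w_i\rangle\le1/2$, we get $\langle w_i'-w_i,\zeta'\rangle\le-\beta_i/4$. Applying (3) to both sequences gives
$$E(\zeta)\le-\frac{h_j\alpha^ib_{i+1}}{8\Delta}\le-\frac{\alpha^{1-2m}}8.$$

Sequences of type (b) therefore never attain the maximum defining $V$ in the window. With $\kappa(\zeta)=\max_{w\in S}\langle w,\zeta\rangle$, we obtain there
$$\big|V(X(t,\zeta))/\Delta-t-\kappa(\zeta)\big|\le2\alpha(|\zeta|+\beta).\tag{7}$$
In particular, $F=\bar P\circ X$ satisfies
$$F(t,\zeta)\le2\quad\text{at the points of the window with }t+\kappa(\zeta)\le-\alpha.\tag{8}$$

Define $t_1\ge-1$ by $F(t_1,0)=4$. By (7), $|t_1|\le2\alpha$. Put
$$G=\partial_tF(t_1,0),\qquad\mu=2\lambda\Delta\le A,\qquad t_0=t_1-\beta/8,$$
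$$\Theta=4-\max\{F(t_0,0),3\}>0.$$
By (5), $1000\le G\le2\mu$, and $\partial_t^2F\le\mu\,\partial_tF$ where $F\ge3$ in the window. It follows that
$$G\beta\le8\Theta e^{\mu\beta}.\tag{9}$$
Indeed, if $F(t_0,0)\le3$, then $\Theta=1$ and $G\beta\le2\mu\beta$. Otherwise, $\partial_tF(t,0)\ge Ge^{-\mu\beta}$ on $[t_0,t_1]$, and we integrate.

**Step 4: A Taylor estimate.** For $|\xi|\le1$, let
$$H_\xi(z)=F(t_1-\tfrac34z,\ z\xi)-4.$$
We show that the Taylor polynomial of $H_\xi$ of order $q$ at $0$ has error at most $\Theta/2$ at $z=\beta$.

First let $z$ be real with $|z|\le1/30$ and sign $\pm$, and put $t_2=t_1+3|z|$. Then
$$(t_1-\tfrac34z,z\xi)=(1-10|z|)\,(t_2,0)+10|z|\,(t_2-0.3\mp0.075,\ \pm\xi/10).$$
By (8), $F\le2$ at the last point. Hence $H_\xi(z)\le F(t_2,0)-4\le3G|z|e^{3\mu|z|}$. Convexity gives $H_\xi(z)\ge-H_\xi(-z)$, so
$$|H_\xi(z)|\le3G|z|e^{3\mu|z|}.\tag{10}$$

For complex $z$, we apply Lemma 6 to $\bar P/2$ with $x=X(t_1,0)$, $v=X(t_1-3/4,\xi)-x$ and $\nu=K\Delta\le1/4$. Its hypothesis holds for each constraint form $u$:

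- In case (a), $0\le u(x)\le1+\eta$ and $|u(v)|\le2\Delta$.
- In case (b), $0\le u(x)\le1-\Delta\alpha^{1-2m}/9$ and $|u(v)|\le3\Delta\alpha^{-m}$. So $u(v)^2/\nu\le\Delta\alpha^{1-2m}/9$.
- For the coordinate forms, $|u(x)|\le0.1$ and $u(v)^2\le(h_jb_j)^2\le\Delta$.

Thus $|H_\xi(z)|\le6e^{5k\sqrt\nu}\le6e^A$ for $|z|\le1$.

Define the polynomial $W$ by $H_\xi(z)=3Gz\,W(30z)$. By (10), the last bound and $G\ge1000$, we have $|W(z)|\le e^{A|z|}$ on $[-1,1]$ and on the unit circle. The function $r(3+\ln(1/r))$ increases on $(0,1]$, and $K\beta\le K/N\le1$. So Lemma 7 and (4) give $|W|\le e^q$ on the circle $|z|=K\beta$.

Also $\mu\beta\le q$ by (4). Cauchy's estimate and (9) now bound the Taylor error at $z=\beta$ by
$$3G\beta e^q\sum_{i\ge q}(30/K)^i\le48\,\Theta\,(30e^2/K)^q\le\Theta/2.$$

**Step 5: Moving sideways.** For $\xi\in S'$, we have $\kappa(\xi)\le1/2$ and
$$(t_1-\tfrac34\beta,\beta\xi)=(1-10\beta)\,(t_0,0)+10\beta\,(t_0-\tfrac1{16},\ \xi/10).$$
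By (8), $F\le2$ at the last point, so $H_\xi(\beta)\le-\Theta$.

The Taylor polynomial of Step 4 has degree at most $q$ in $\xi$, so its means over $S$ and $S'$ agree. Hence the mean of $H_w(\beta)$ over $w\in S$ is at most $-\Theta+2\cdot\Theta/2=0$. Choose $w_j\in S$ with $H_{w_j}(\beta)\le0$.

The point $X(t_1-\frac34\beta,\beta w_j)$ then has $\bar P\le4$ and $y=h_j\theta_{j+1}$. Comparing it with $X(t_1,0)$ by means of (7) gives
$$\Phi(h_j,\theta_{j+1})-\Phi(h_j,\theta_j)\ge\Delta\beta\,(\tfrac14-6\alpha)\ge200\,\eta\beta_j.\tag{11}$$

**Step 6: Conclusion.** Choose $w_0,\dots,w_{N-1}$ arbitrarily. For $j=N,\dots,2N-1$, apply (11) and then (6) with $h'=h_{j+1}$. Since $\beta_j\ge1/(3N)$ and $\sum_{j\le2N}h_j\le0.2$,
$$\Phi(h_{2N},\theta_{2N})-\Phi(h_N,\theta_N)\ge\tfrac{200}3\eta-2\eta>\eta.$$
This contradicts $0<\Phi<\eta$. ∎

### B. Auxiliary lemmas

**Lemma 4.** *Let $\mathcal B\subset\mathbb R^2$ be a convex body, let $0<\delta<1$, and let $U\subset\partial\mathcal B$ be a smallest set with $\operatorname{conv}U\supseteq(1-\delta)\mathcal B$. For every linear form $\ell$ and every $a>0$, at most four points of $U$ lie in the strip $(1-\delta)a<\ell\le a$.*

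*Proof.* The boundary consists of two arcs on which $\ell$ is monotone. Among five points in the strip, three points $u,u',u''$ lie in this order on one arc. The subarc from $u$ to $u''$ lies in the strip, so it spans a cone $\Sigma$ of angle less than $\pi$.

We have $\ell\le(1-\delta)a$ on $\Sigma\cap(1-\delta)\mathcal B$, whereas $\ell>(1-\delta)a$ on $[u,u'']$. Hence this part of $(1-\delta)\mathcal B$ lies in the triangle $\operatorname{conv}\{0,u,u''\}$. After deleting $u'$, all angular gaps are still less than $\pi$. The convex hull therefore still contains $0$, this triangle, and its former part outside $\Sigma$. This contradicts minimality. ∎

**Lemma 5.** *Let $d\ge1$ and $q=\max\{1,\lfloor d/50\rfloor\}$. There are a set $S\subset\mathbb R^d$ of at most $2^d$ unit vectors and a disjoint finite set $S'$ in the unit ball such that:*

1. *$\langle w,\xi\rangle\le1/2$ for all $w\in S$ and $\xi\in(S\cup S')\setminus\{w\}$.*
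2. *For suitable probability measures on $S$ and $S'$, every polynomial of degree at most $q$ has the same mean under both.*

*Proof.* For $d<50$, take two opposite unit vectors with equal weights, and $S'=\{0\}$.

For $d\ge50$, take a maximal subset of $\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each point excludes at most a fraction $e^{-d/8}$ of the cube, so the subset has at least $e^{d/8}$ points. Polynomials of degree at most $q$ on the cube form a space of dimension
$$\sum_{i\le q}\binom di\le(50e)^{d/50}<e^{d/8}.$$
Some nonzero signed measure on the subset therefore annihilates them all. As in Radon's theorem, its positive and negative parts have equal mass. Normalize them, and let $S$ and $S'$ be their supports. ∎

We use Bernstein's growth inequality [14]. If $T$ has degree at most $k$ and $|T|\le1$ on $[-1,1]$, then $|T(z)|\le e^{kt}$, where $t\geq0$ and $\cosh t=(|z-1|+|z+1|)/2$. In particular,
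$$|T(z)|\le\exp\big(k\min\{|z|,\sqrt{2|z-1|}\}\big)\qquad(z\in\mathbb C).\tag{12}$$

**Lemma 6.** *Let $\mathcal C=\{x:|u(x)|\le1\ \forall u\in\mathcal U\}$ for a family $\mathcal U$ of linear forms. Let $P$ have degree at most $k$, with $|P|\le1$ on $\mathcal C$. If $0<\nu\le1/4$ and $u(x)^2+u(v)^2/\nu\le1+\nu$ for all $u\in\mathcal U$, then $|P(x+zv)|\le e^{5k\sqrt\nu}$ for complex $|z|\le1$.*

*Proof.* Put $\rho=\sqrt{1+\nu}$ and
$$T(a,c)=P\big(\rho^{-1}(a(1-c^2)x+cv/\sqrt\nu)\big).$$
By the Cauchy–Schwarz inequality, $|T|\le1$ on $[-1,1]^2$. Its degrees in $a$ and $c$ are at most $k$ and $2k$. We have $P(x+zv)=T(a,c)$ for $c=\rho\sqrt\nu z$ and $a=\rho/(1-c^2)$. Here $|c|\le1.12\sqrt\nu$ and $|a-1|\le3\nu$. Apply (12) in each variable. ∎

**Lemma 7.** *Let $A\ge0$. If a polynomial satisfies $|W(z)|\le e^{A|z|}$ on $[-1,1]$ and on the unit circle, then $\ln|W(z)|\le A|z|(3+\ln(1/|z|))$ for $0<|z|\le1$.*

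*Proof.* On the upper or lower half-disc, write $\sigma=\mp iz=re^{i\vartheta}$ with $|\vartheta|\le\pi/2$. The function
$$\Psi=\operatorname{Re}\big(\sigma(1-\log\sigma)\big)=r\big((1-\ln r)\cos\vartheta+\vartheta\sin\vartheta\big)$$
is harmonic inside, continuous up to the boundary, and at least $r$ on the boundary. The maximum principle gives $\ln|W|\le A\Psi\le Ar(3+\ln(1/r))$. ∎
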